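# A Short Proof of the Finite-time Least Squares Bound for Stochastic Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of an error bound for least squares identification of a switched linear system, in the form proposed by Musavi and Dullerud. One Gaussian integral and Jensen's inequality control the error directly. No small-ball estimate, covering net, self-normalized inequality, or lower bound on the sample covariance matrix is needed. The original statement uses gramians averaged over the switching, and two examples show that it is false in its printed generality. We prove it with the gramians of the realized switching sequence, for every switching law, with absolute constants and no stability assumption. We then deduce the printed inequality for i.i.d. and Markov switching, with constants that necessarily depend on the system.

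**Keywords:** Switched linear systems, Identification, Least squares, Sample complexity

## 1. INTRODUCTION

A model fitted to one trajectory is useful for control only when its error can be quantified. For linear systems, finite-time bounds on the least squares (LS) error are available from [2, 3]. In a switched system, each mode is estimated from the times at which it is active, while the states at those times are shaped by all the modes.

For Markov switching, [4] obtains finite-time bounds through mixing, and [5] obtains almost sure rates. Deterministic switching is treated in [6] by adapting [3], and nonlinear modes are treated in [7]. Musavi and Dullerud [1] state a bound that, like the one in [2], improves with the smallest eigenvalue of a gramian. They reduce it to the small-ball theorem of [2] through four conditions, which they leave unproved.

The simplest earlier proof we know of a bound of this kind is Ziemann's [8], for vector autoregressions. It combines a Gaussian Laplace transform with a Chernoff bound and a net to bound the sample covariance from below. A second net bounds it from above. The self-normalized inequality of [9] and a third net then control the noise. Shorter arguments exist in special cases. Bercu and Touati [10] treat scalar autoregression by Hölder's inequality and a Laplace transform. Ziemann [11], building on [12], avoids the covariance lower bound through the Hellinger distance, but obtains rates for finite model classes and needs stability and discretization to go beyond them.

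This paper carries the scalar argument of [10] to matrices. The blockwise Laplace transform comes from [8], which credits the one-block inequality to [13]. Integrating an exponential martingale over its parameter is the method of mixtures [9, 14], and averaging in place of a net is familiar from PAC-Bayesian proofs such as [15]. The final split over switching sequences is from [1]. The step we have not found elsewhere is Lemma 2, in which a convex weight makes the integral bound the estimation error itself.

Section 2 sets up the problem and recalls the claim of [1]. Section 3 gives the results, and Section 4 shows why the claim needs correction. The proofs for Section 3 are in the Appendix.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. The semidefinite order is $\preceq$, the smallest eigenvalue is $\lambda_{\min}$, and $\log^+=\max(\log,0)$. An infimum over the empty set is $\infty$.

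### 2.2. Problem Statement

Consider
$$x_{t+1}=A_{*\phi_t}x_t+\eta_t,\qquad x_0=0, \tag{1}$$
where $x_t\in\mathbb R^n$ and the $\eta_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$. The observed switching signal $\phi_t\in\{1,\dots,L\}$ is independent of the noise. Rescaling the states does not change the LS estimator, so we take $\sigma=1$.

An *execution* is a value of $(\phi_0,\dots,\phi_T)$ with positive probability. Fix a mode $l$. Its *visits* are the times $t_1<\dots<t_{T_l}$ in $\{1,\dots,T\}$ at which it is active, and we set $t_0=0$. Let $\hat A_l(T)$ minimize $\sum_i|x_{t_i+1}-Ax_{t_i}|^2$ over $A$. The error $\Delta=\hat A_l(T)-A_{*l}$ satisfies the normal equations
$$\Delta V=\sum_{i=1}^{T_l}\eta_{t_i}x_{t_i}^\top,\qquad V=\sum_{i=1}^{T_l}x_{t_i}x_{t_i}^\top. \tag{2}$$
Given the execution, $(x_1,\dots,x_T)$ has a density. Hence $V\succ0$ almost surely when $T_l\ge n$.

Fix $\delta\in(0,1/2)$ and $\bar T\le T$. Put $\mathcal E=\{T_l\ge\bar T\}$ and $\bar p=\mathbb P[T_l<\bar T]$. We assume $\bar p<1$, since otherwise there is nothing to prove. With the averaged gramian $\bar\Gamma_t=\mathbb E[x_tx_t^\top]$, define
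$$D_0=n\log\frac n\delta,\qquad D_k=D_0+\log^+\det(\bar\Gamma_T\bar\Gamma_k^{-1}),$$
$$\bar\epsilon=\max_{\text{executions in }\mathcal E}\ \ \inf_{k\ge1:\ T_l/k>cD_k}\ C\sqrt{\frac{D_k}{T_l\,\lambda_{\min}(\bar\Gamma_k)}}.$$
Theorem 1 of [1] asserts that, for suitable constants $c,C>0$,
$$\mathbb P\big[|\Delta|>\bar\epsilon\big]\le\delta+(1-\delta)\bar p. \tag{3}$$
Its hypothesis is marginal mean-square stability, meaning that the second moments of (1) stay bounded. This gives a number $\gamma\ge1$ with
$$\bar\Gamma_t\preceq\gamma I\quad\text{for all }t. \tag{4}$$
We write $\log^+$ where [1] writes $\log$. The lemma invoked there requires the upper gramian to dominate the lower one, and the positive part keeps $\bar\epsilon$ meaningful when this fails.

## 3. ANALYSIS

We begin with the gramians of a fixed execution. For $0\le s\le t$, let
$$\Gamma_{s,s}=0,\qquad \Gamma_{s,t+1}=A_{*\phi_t}\Gamma_{s,t}A_{*\phi_t}^\top+I.$$
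Let $\mathcal F_s$ be generated by $\eta_0,\dots,\eta_{s-1}$. Given the execution and $\mathcal F_s$, the later states are jointly Gaussian and $x_t$ has covariance $\Gamma_{s,t}$. In particular, $\bar\Gamma_t=\mathbb E[\Gamma_{0,t}]$. The recursion shows that $\Gamma_{s,t}\succeq\Gamma_{s',t}\succeq I$ for $s\le s'<t$.

**Definition 1:** Let $k\ge1$ and $m=\lfloor T_l/k\rfloor$. A matrix $G\succ0$ is a *lower $k$-gramian* of an execution if
$$\frac1k\sum_{i=1}^k\Gamma_{t_{jk},\,t_{jk+i}}\succeq G\qquad\text{for }j=0,\dots,m-1.$$

This is a deterministic condition, and $G=I$ always satisfies it. In the next two lemmas the execution is fixed, $G$ is a lower $k$-gramian, and expectations are over the noise.

**Lemma 1:** For all $u,v\in\mathbb R^n$ with $|u|\le1$,
$$\mathbb E\exp\Big(\tfrac12u^\top\Delta Vv-\tfrac12v^\top Vv\Big)\le(1+k\,v^\top Gv)^{-m/4}.$$

As a function of $v$, the exponential is proportional to a Gaussian density with mean $\Delta^\top u/2$. Integrating a convex function against this density therefore bounds its value at $\Delta^\top u/2$. This observation gives the main estimate.

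**Lemma 2:** If $m\ge8n$, then
$$\mathbb E\left[\Big(1+\frac k{16}|\Delta G^{1/2}|^2\Big)^{m/8}\sqrt{\frac{\det(mkG)}{\det V}}\right]\le(64\pi n)^{n/2}.$$

Only an upper bound on $\det V$ is now missing, and Markov's inequality supplies it.

**Theorem 1:** Let the matrices and the switching law in (1) be arbitrary. To each execution in $\mathcal E$, assign an integer $k\ge1$, a lower $k$-gramian $G$, and a matrix $H\succ0$, in such a way that
$$\mathbb E\Big[\frac1{T_l}\sum_{i=1}^{T_l}\operatorname{tr}(H^{-1}\Gamma_{0,t_i})\ \Big|\ \mathcal E\Big]\le n. \tag{5}$$
Put $D=D_0+\log^+\det(HG^{-1})$, and suppose that $T_l/k\ge120D$ on $\mathcal E$. Then
$$\mathbb P\left[|\Delta|>\max_{\text{executions in }\mathcal E}62\sqrt{\frac{D}{T_l\,\lambda_{\min}(G)}}\right]\le\delta+(1-\delta)\bar p.$$

Condition (5) holds whenever $\Gamma_{0,t}\preceq H$ at the visits. Taking the signal to be deterministic gives the bound conditional on an execution, which corresponds to Lemma 2 of [1]. We now put the theorem in the form (3).

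### 3.1. General switching

**Corollary 1:** For each execution, choose positive definite matrices $H,G_1,\dots,G_T$ with
$$\Gamma_{0,t}\preceq H,\qquad \Gamma_{t-k,t}\succeq G_k\qquad(1\le k\le t\le T).$$
In the definitions of $D_k$ and $\bar\epsilon$, replace $\bar\Gamma_T$ by $H$ and $\bar\Gamma_k$ by $G_k$, with $k\le T$. Then (3) holds with $c=480$ and $C=124$.

This is the corrected form of the theorem of [1]. It keeps the gain from the smallest eigenvalue, the log-determinant, the optimization over $k$, and the failure probability. With one mode we may take $G_k=\bar\Gamma_k$ and $H=\bar\Gamma_T$, which recovers Theorem 2.1 of [2].

The averaged gramians can be kept if the constants depend on the system.

**Corollary 2:** Assume (4), and suppose $\bar T(1-\bar p)\ge\theta T$ for some $\theta\in(0,1]$. Let $\kappa=\log_2(2\gamma/\theta)$. Then, for any switching law, (3) holds with $c=120\kappa$ and $C=62\sqrt{\gamma\kappa}$.

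### 3.2. i.i.d. and DTMC cases

In the two scenarios of [1], no restriction on $\bar T$ is needed. In both, there are an integer $r\ge1$ and $q>0$ such that, for all $s$,
$$\mathbb P\big[l\in\{\phi_{s+1},\dots,\phi_{s+r}\}\ \big|\ \phi_0,\dots,\phi_s\big]\ge q. \tag{6}$$
For i.i.d. switching in which mode $l$ has probability $p_l>0$, take $r=1$ and $q=p_l$. For an irreducible discrete-time Markov chain (DTMC), take $r=L$, since every mode leads to $l$ within $L$ steps with positive probability.

**Corollary 3:** Assume (4) and (6). Let $\theta=q/(4r)$ and $\kappa=\log_2(8\gamma/\theta)$. If $\theta T\ge120\kappa D_0$, then
$$\mathbb P\Big[|\Delta|>62\sqrt{\kappa D_0/(\theta T)}\Big]\le\delta. \tag{7}$$
Consequently, (3) holds for all $T$, $\bar T$ and $\delta$ with $c=120\kappa/\theta$ and $C=62\sqrt{\gamma\kappa/\theta}$, even with its right side reduced to $\delta$.

With these constants, the extra probability terms in Lemmas 3 and 5 of [1] can be dropped. Inequality (7) also gives the asymptotic rate $\mathcal O(\sqrt{\log(1/\delta)/T})$. In Corollaries 2 and 3, the factor $\sqrt\gamma$ in $C$ absorbs the gain from $\lambda_{\min}(\bar\Gamma_k)$. Example 1 shows that this gain can indeed be absent.

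## 4. COUNTEREXAMPLES

These examples explain the qualifications in Section 3. They are not used in its proofs.

**Example 1 (the constants in (3) must depend on the matrices).** Let $n=1$, $A_{*1}=A_{*2}=0$, and $A_{*3}=\sqrt{2\rho}$ with $0<\rho\le1$. The chain moves from 1 to 2, from 2 to 3, and from 3 to either 1 or 3 with equal probability. It is irreducible and aperiodic, and we start it from its stationary law $(1/4,1/4,1/2)$. Any $j$ given consecutive modes all equal 3 with probability $2^{-j}$, so
$$\bar\Gamma_t=1+\rho+\dots+\rho^{t-1}.$$
For $\rho<1$, the second moments are bounded from every initial condition.

Take $l=2$. At every visit $x_t=\eta_{t-1}$, and no two visits are adjacent. Given the execution, the regressors and the noise terms in (2) are therefore independent. Conditioning also on the regressors gives $\Delta\sim\mathcal N(0,1/V)$ when $T_l\ge1$. Hence
$$\mathbb P[|\Delta|\le\epsilon,\ T_l\ge1]\le\epsilon\,\mathbb E\sqrt V\le\epsilon\sqrt T.$$

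Fix any $c,C$. Let $\delta=1/4$, $\bar T=T/8$, $\rho=1-1/T$, and $k=\lceil\sqrt T\rceil$. For large $T$ we have $\bar\Gamma_k\ge k/2$, $D_k\le\log(4T)$, and $\bar T/k>cD_k$. Thus $\bar\epsilon=\mathcal O(T^{-3/4}\sqrt{\log T})$. The ergodic theorem gives $\bar p\to0$. The left side of (3) therefore tends to 1, while the right side tends to $1/4$.

The same computation applies to the single system with $\rho=1$, whose noise-free second moments are bounded. If marginal stability is read in that weaker sense, (3) fails even with constants that depend on the system.

**Example 2 (condition (4) alone is not enough).** This example uses the known inconsistency of LS for an explosive multiple of the identity; see [3]. Let $n=2$, $A_{*1}=2I$, $A_{*2}=0$, and $l=1$. Divide time into epochs that begin and end in mode 2. In epoch $j$, mode 1 is active for a single run of $N_j$ steps, whose start is uniform over $4^{N_j}$ positions.

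For $0\le i\le N_j$, the state $i$ steps after the start has covariance $\frac13(4^{i+1}-1)I$. Every other state in the epoch has covariance $I$. Therefore
$$\bar\Gamma_t\preceq\Big(1+4^{-N_j}\sum_{i=0}^{N_j}\tfrac13\,4^{i+1}\Big)I\preceq3I.$$
Let $T$ be the end of epoch $j$, and take $\bar T=N_1+\dots+N_j$ and $\delta=1/4$. Then $\bar p=0$. The choice $k=1$ shows that $\bar\epsilon\to0$ as $j\to\infty$, for any fixed $c,C$.

To choose $N_j$, hold the earlier epochs fixed and let $N_j\to\infty$. During the run, $\eta_t=x_{t+1}-2x_t$, so
$$\eta_t\eta_t^\top\preceq5(x_tx_t^\top+x_{t+1}x_{t+1}^\top).$$
Summing over all but the last step of the run and using the law of large numbers gives $\lambda_{\min}(V)\to\infty$ in probability.

Let $z_i$ be the state just after run $i$, and write $\hat A=\hat A_1(T)$. The LS fitted values are an orthogonal projection of the responses, so
$$\hat AV\hat A^\top\preceq\sum_{i=1}^{T_l}x_{t_i+1}x_{t_i+1}^\top\preceq V+\sum_{i=1}^jz_iz_i^\top.$$
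For the $2\times2$ matrix $B=V^{-1/2}\hat AV^{1/2}$, this yields
$$2|\det\hat A|=2|\det B|\le\operatorname{tr}(BB^\top)\le2+\sum_{i=1}^j|V^{-1/2}z_i|^2.$$
The terms with $i<j$ tend to zero in probability. At the last visit $t$, we have $z_j=2x_t+\eta_t$ and $|V^{-1/2}x_t|\le1$. Hence $|\det\hat A|\le3+o_{\mathbb P}(1)$.

We can thus choose each $N_j$ so that $|\det\hat A|\le3.5$ with probability at least $1/2$. On that event $|\hat A-2I|>0.1$, because $1.9^2>3.5$. So (3) fails for this one system, whatever the constants.

## APPENDIX

**Proof:** (proof of Lemma 1) By (2),
$$M:=e^{u^\top\Delta Vv-\frac12v^\top Vv}=\prod_{i=1}^{T_l}e^{(u^\top\eta_{t_i})(v^\top x_{t_i})-\frac12(v^\top x_{t_i})^2}.$$
Given $\mathcal F_{t_i}$, the earlier factors are known, and the $i$th factor has mean at most 1 because $|u|\le1$. Hence $\mathbb EM\le1$.

For a vector $y\sim\mathcal N(a,\Sigma)$, completing the square gives
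$$\mathbb Ee^{-|y|^2/2}=\frac{e^{-a^\top(I+\Sigma)^{-1}a/2}}{\sqrt{\det(I+\Sigma)}}\le(1+\operatorname{tr}\Sigma)^{-1/2}.$$
Consider the blocks $y_j=(v^\top x_{t_{jk+i}})_{i=1}^k$ for $0\le j<m$. Given $\mathcal F_{t_{jk}}$, the earlier blocks are known and $y_j$ is Gaussian. By Definition 1, its covariance has trace at least $k\,v^\top Gv$. Since $v^\top Vv\ge\sum_j|y_j|^2$, successive conditioning yields
$$\mathbb Ee^{-v^\top Vv/2}\le(1+k\,v^\top Gv)^{-m/2}.$$
The random variable in the lemma is $\sqrt M\sqrt{e^{-v^\top Vv/2}}$, so the Cauchy–Schwarz inequality finishes the proof. ■

**Proof:** (proof of Lemma 2) The function $w(v)=(1+k\,v^\top Gv)^{m/8}$ is convex, and the bound in Lemma 1 equals $w(v)^{-2}$. Fix $|u|\le1$ and put $\mu=\Delta^\top u/2$. Completing the square and applying Jensen's inequality to $\mathcal N(\mu,V^{-1})$, we get
$$\int_{\mathbb R^n}w(v)\,e^{\mu^\top Vv-\frac12v^\top Vv}\,dv\ \ge\int_{\mathbb R^n}w(v)\,e^{-\frac12(v-\mu)^\top V(v-\mu)}\,dv\ \ge\ \frac{(2\pi)^{n/2}\,w(\mu)}{\sqrt{\det V}}.$$
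By Tonelli's theorem and Lemma 1, the left side has expectation at most $\int dv/w(v)$. In the coordinates $z=(kG)^{1/2}v$, Bernoulli's inequality gives
$$w(v)\ge\prod_{i=1}^n(1+z_i^2)^{m/(8n)}\ge\prod_{i=1}^n\Big(1+\frac m{8n}z_i^2\Big).$$
Since $\int_{\mathbb R}(1+as^2)^{-1}ds=\pi/\sqrt a$, it follows that $\int dv/w(v)\le(8\pi^2n)^{n/2}/\sqrt{\det(mkG)}$. Therefore
$$\mathbb E\left[w(\Delta^\top u/2)\sqrt{\frac{\det(mkG)}{\det V}}\right]\le(4\pi n)^{n/2}.$$

Now average over $u$ in the unit ball and move this average inside the expectation. Let $u_*$ be a top left singular vector of $\Delta G^{1/2}$. The ball of radius $1/4$ about $\frac34u_*$ occupies a fraction $4^{-n}$ of the unit ball. On it $u^\top u_*\ge1/2$, so $|G^{1/2}\Delta^\top u|\ge\frac12|\Delta G^{1/2}|$. The average of $w(\Delta^\top u/2)$ is thus at least $4^{-n}(1+\frac k{16}|\Delta G^{1/2}|^2)^{m/8}$, which proves the lemma. ■

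**Proof:** (proof of Theorem 1) Condition on $\mathcal E$. Since $D\ge D_0\ge n\log2$, we have $m\ge T_l/(2k)\ge60D\ge8n$. Lemma 2 therefore applies to every execution. By Markov's inequality, with probability at least $1-\delta/2$,
$$\frac m4\log\Big(1+\frac k{16}|\Delta G^{1/2}|^2\Big)\le n\log(64\pi n)+2\log\frac2\delta+\log\frac{\det V}{\det(mkG)}. \tag{8}$$
By (5) and Markov's inequality, $\operatorname{tr}((T_lH)^{-1}V)\le2n/\delta$ with probability at least $1-\delta/2$. The arithmetic–geometric mean inequality then gives
$$\det V\le(2T_l/\delta)^n\det H\le(4mk/\delta)^n\det H.$$
When both events occur, the right side of (8) is at most
$$D+n\log(256\pi)+2\log(2/\delta)\le D+10D_0+4D_0\le15D.$$
As $60D/m\le1$ and $e^s-1\le2s$ on $[0,1]$, we obtain
$$\lambda_{\min}(G)|\Delta|^2\le|\Delta G^{1/2}|^2\le\frac{16}k\cdot\frac{120D}m\le\frac{3840D}{T_l}<\frac{62^2D}{T_l}.$$
The failure probability given $\mathcal E$ is thus at most $\delta$. Unconditionally it is at most $\bar p+\delta(1-\bar p)=\delta+(1-\delta)\bar p$. ■

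**Proof:** (proof of Corollary 1) We may assume $\bar\epsilon<\infty$. For each execution in $\mathcal E$, take $k$ attaining the infimum. In a block of $2k$ visits after time $s$, each of the last $k$ visits $t$ satisfies $s\le t-k$, so $\Gamma_{s,t}\succeq G_k$. Hence $G_k/2$ is a lower $2k$-gramian.

Apply Theorem 1 with $2k$, $G_k/2$, and $H$. Here $D\le D_k+n\log2\le2D_k$, so $T_l/(2k)>240D_k\ge120D$. The resulting radius for this execution is at most $124\sqrt{D_k/(T_l\lambda_{\min}(G_k))}$. ■

**Proof:** (proof of Corollary 2) We may assume $\bar\epsilon<\infty$. Since $D_k\ge D_0$ and $\lambda_{\min}(\bar\Gamma_k)\le\gamma$, every execution in $\mathcal E$ satisfies
$$T_l>cD_0,\qquad \bar\epsilon\ge C\sqrt{D_0/(\gamma T_l)}. \tag{9}$$
Take $k=1$, $G=I$, and $H=(\gamma/\theta)I$. The left side of (5) is at most
$$\frac{\theta}{\gamma\bar T(1-\bar p)}\sum_{t=1}^T\operatorname{tr}\bar\Gamma_t\le n.$$
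Also $D=D_0+n\log(\gamma/\theta)\le\kappa D_0$. By (9), Theorem 1 applies and its radius is at most $\bar\epsilon$. ■

**Proof:** (proof of Corollary 3) Applying (6) to successive windows of length $r$ gives
$$\mathbb E\,2^{-T_l}\le(1-q/2)^{\lfloor T/r\rfloor}\le2e^{-2\theta T}.$$
By Markov's inequality and $\theta T\ge120\log(1/\delta)$,
$$\mathbb P[T_l<\theta T]\le2e^{-\theta T}\le\delta/2.$$
Apply Theorem 1 with threshold $\theta T$, confidence parameter $\delta/2$, $k=1$, $G=I$, and $H=(2\gamma/\theta)I$. Condition (5) follows as in the previous proof, because $\mathbb P[T_l\ge\theta T]\ge1/2$. Moreover,
$$D=n\log\frac{2n}\delta+n\log\frac{2\gamma}\theta\le\kappa D_0\le\frac{\theta T}{120}.$$
The failure probability is at most $\delta/2+\delta/2$, which proves (7).

Finally, suppose $\bar\epsilon<\infty$. With the present $c$ and $C$, (9) and $T_l\le T$ give $\theta T\ge120\kappa D_0$ and $\bar\epsilon\ge62\sqrt{\kappa D_0/(\theta T)}$. Thus (7) implies $\mathbb P[|\Delta|>\bar\epsilon]\le\delta$. ■
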